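# A Short Convergence Proof for CMW-Net: Bounding the Meta-Gradient by the Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** CMW-Net, proposed by Shu, Yuan, Meng and Xu, learns a sample weighting function jointly with a classifier. Its main theorem says that the smallest expected squared meta-gradient over $T$ iterations is $\mathcal O(1/\sqrt T)$. The published argument uses a second-order smoothness lemma, a stochastic descent estimate and a companion result on the training loss. This note proves the theorem by one application of the chain rule. The proof needs fewer hypotheses and gives the sharp rate $\mathcal O(1/T)$, at every iteration and for every choice of mini-batches. The same estimate gives a short proof of the companion theorem, with the gradient convention and the loss bound used in its published proof. Two examples show that neither of these can be dropped.

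## 1 Introduction

Deep networks trained on mislabeled or imbalanced data tend to fit the bias of the data. Sample re-weighting counters this by controlling how much each example contributes to training. MW-Net [2] learns a map from losses to weights with the help of a small trusted meta set, and CMW-Net [1] lets this map depend on class size as well. Both methods alternate between updating the classifier parameter $w$ and the weighting parameter $\Theta$.

The main theoretical result of [1], its Theorem 1, bounds the gradient of the meta loss with respect to $\Theta$ along this iteration. Its Theorem 2 is a companion bound for the weighted training gradient.

### 1.1 Difficulties of the Descent Approach

The proof in [1] treats the update of $\Theta$ as stochastic gradient descent on a changing objective. It bounds the Hessian of that objective, splits each change of the meta loss into two parts, estimates two noise sequences, and telescopes.

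The motion of the classifier leaves a remainder, which is handled by asserting that $\sum_t\alpha_t\|\nabla\mathcal L^{tr}\|^2$ is finite. Here $\alpha_t$ and $\beta_t$ denote the learning rates for $w$ and $\Theta$. That assertion rests on the proof of Theorem 2, which in turn takes the finiteness of $\sum_t\beta_t\|\nabla\mathcal L^{meta}\|$ for granted. Thus neither argument stands alone.

### 1.2 The Step-Size Insight

The meta loss depends on $\Theta$ only through one classifier step, and that step carries the factor $\alpha_t$. Every other factor in the chain rule is bounded by hypothesis. The meta-gradient is therefore $\mathcal O(\alpha_t)$, and the prescribed choice $\alpha_t=c_1/\sqrt T$ finishes the proof. There is no need to show that any loss decreases.

### 1.3 The Short Proof and Contributions

1) The main theorem is proved in a stronger form. The proof uses no smoothness lemma, descent inequality, variance estimate or telescoping sum.

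2) The companion theorem is then derived without circularity, under conventions stated in Sec. 3.2.

3) Explicit examples show that the new rate is sharp and that those conventions are needed.

Sec. 2 reviews earlier work. Sec. 3 recalls the algorithm and states the theorems, Sec. 4 gives the examples, and Sec. 5 discusses what the guarantee means. The theorems are proved in Appendix A.

## 2 Related Work

**Convergence of Meta-Learned Weighting.** Ren et al. [3] analyzed their re-weighting method through the descent of the validation loss. The closest predecessor of the theorem considered here is the MW-Net theorem [2], whose proof is also a descent argument. Ghosh and Lan [4] and, in 2026, Qiao et al. [5] treat related algorithms in the same way, first proving smoothness of the meta objective and then estimating its change in one step. I know of no earlier proof that avoids this scheme.

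**One-Step Meta-Gradients.** The chain-rule formula used below is known. It appears in [2] and underlies Eq. (10) of [1], where it is used to interpret the weights and is differentiated again to prove smoothness. Zhang et al. [6] note that the weight update scales with the product of the two learning rates, and they choose the meta rate inversely proportional to the classifier rate. Das et al. [7] show on a quadratic problem that a one-step look-ahead can lead to the wrong weights. The point made here is that the formula alone already implies the convergence theorem.

**Latent Objectives for Loss-Dependent Weights.** The potential used for the companion theorem is an antiderivative of the weighting function. This device is taken from the analysis of self-paced learning by Meng, Zhao and Jiang [8]. It is combined with the standard telescoping argument for nonconvex SGD [9]. Neither is needed for the main theorem.

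## 3 CMW-Net and Its Convergence

### 3.1 Learning Algorithm

Let $\ell_1(w),\dots,\ell_N(w)\ge0$ be the training losses. Let $\mathcal L^{meta}(w)$ be the average loss on the meta set, and $\mathcal L^{meta}_S(w)$ the average on a meta mini-batch $S$.

Write $V_i(u;\Theta)=\mathcal V(u,N_i;\Theta)\in[0,1]$ for the weight of sample $i$ when its loss is $u$. The class size $N_i$ is fixed during training. For a mini-batch $B$ of $n$ training indices, put

$$
g_B(w,\Theta)=\sum_{i\in B}V_i(\ell_i(w);\Theta)\,\nabla\ell_i(w),
$$

and let $g(w,\Theta)$ be the same sum over all $N$ samples.

At iteration $t=0,\dots,T-1$, the algorithm draws mini-batches $B_t$ and $S_t$ uniformly and independently of the past. It then performs the updates (7)–(9) of [1]:

$$
\hat w^{(t+1)}(\Theta)=w^{(t)}-\alpha_t\,g_{B_t}(w^{(t)},\Theta), \tag{1}
$$

$$
\Theta^{(t+1)}=\Theta^{(t)}-\beta_t\,\nabla_\Theta\mathcal L^{meta}_{S_t}\big(\hat w^{(t+1)}(\Theta)\big)\Big|_{\Theta=\Theta^{(t)}}, \tag{2}
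$$

$$
w^{(t+1)}=w^{(t)}-\alpha_t\,g_{B_t}(w^{(t)},\Theta^{(t+1)}). \tag{3}
$$

As in [1], the meta-gradient is the derivative with respect to the variable $\Theta$ in (1), with $w^{(t)}$ held fixed.

### 3.2 Convergence Theorems

The hypotheses of [1] are the following.

- **(A1)** Each training and meta loss has gradient of norm at most $\rho$.
- **(A2)** Each $V_i$ is differentiable, with gradient of norm at most $\delta$.
- **(A3)** Each loss has an $L$-Lipschitz gradient.
- **(A4)** Each $V_i$ is twice differentiable, with Hessian bounded by $\mathcal B$.
- **(A5)** $\alpha_t=c_1/\sqrt T\le 1/L$ and $\beta_t=c_2/\sqrt T\le 1/L$ during the $T$ iterations.

Theorem 1 uses (A2) only in the variable $\Theta$. Theorem 2 uses it in both $u$ and $\Theta$.

The statement in [1] also asks for decreasing learning rates with divergent sums and convergent sums of squares. A constant sequence cannot satisfy this, so the condition must concern either a continuation beyond $T$ or another schedule. To cover both readings, inequalities (4) and (6) below are proved for arbitrary deterministic positive learning rates.

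Throughout, $\kappa=n\rho^2\delta$.

**Theorem 1 (main theorem).** *Assume (A1) and (A2). For every $t$, every $\Theta$ and every choice of mini-batches,*

$$
\big\|\nabla_\Theta\mathcal L^{meta}(\hat w^{(t+1)}(\Theta))\big\|\le\kappa\alpha_t,
\qquad
\big\|\Theta^{(t+1)}-\Theta^{(t)}\big\|\le\kappa\alpha_t\beta_t. \tag{4}
$$

*In particular, if $\alpha_t\le c_1/\sqrt T$, then*

$$
\max_{1\le t\le T}\ \mathbb E\,\big\|\nabla_\Theta\mathcal L^{meta}(\hat w^{(t)}(\Theta^{(t)}))\big\|^2\le\frac{\kappa^2c_1^2}{T}. \tag{5}
$$

Theorem 1 of [1] is the weaker assertion with a minimum over $t$ and the bound $\mathcal O(1/\sqrt T)$. By (5), accuracy $\epsilon$ takes $\mathcal O(1/\epsilon)$ steps, in place of $\mathcal O(1/\epsilon^2)$. For a decreasing square-summable schedule we have $\alpha_{T-1}^2\le T^{-1}\sum_t\alpha_t^2$, so (4) again bounds the minimum by $\mathcal O(1/T)$.

The companion theorem concerns $\mathcal L^{tr}(w;\Theta)=\sum_iV_i(\ell_i(w);\Theta)\,\ell_i(w)$. Its proof in [1] uses two conventions that its statement omits:

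- The symbol $\nabla\mathcal L^{tr}$ means the gradient with the weights held fixed, which is $g$.
- The average training loss at the iterates is bounded.

Both are adopted here. Sec. 4 shows what fails without them.

**Theorem 2 (companion theorem).** *Assume (A1)–(A3), and suppose that $\frac1N\sum_i\mathbb E\,\ell_i(w^{(t)})\le H$ for $0\le t\le T$. Put $g_t=g(w^{(t)},\Theta^{(t)})$ and $\lambda=\frac12n^2\rho^2(L+\delta\rho^2)$. Then*

$$
\sum_{t<T}\alpha_t\,\mathbb E\|g_t\|^2\le\frac{N^2}{n}\Big[H+\sum_{t<T}\big(\lambda\alpha_t^2+\kappa^2\alpha_t^2\beta_t+\delta\kappa H\alpha_t\beta_t\big)\Big]. \tag{6}
$$

*In particular, under (A5),*

$$
\min_{0\le t<T}\mathbb E\|g_t\|^2\le\frac{C}{\sqrt T},
\qquad
C=\frac{N^2}{nc_1}\big(H+\lambda c_1^2+\kappa^2c_1^2c_2+\delta\kappa Hc_1c_2\big).
$$

**Normalized weights.** The appendix of [1] also takes the weights to sum to one. Neither theorem needs this restriction. The code in [1] enforces it by rescaling the weights within each mini-batch. Theorem 1 and its proof apply unchanged to that variant when $\delta$ bounds the gradients of the rescaled weights. Theorem 2 is asserted only for the printed updates (1)–(3).

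## 4 Sharpness on Synthetic Examples

The proofs of the theorems do not depend on this section. Both examples use full batches, start from zero, and take $\alpha_t=\beta_t=\alpha=T^{-1/2}$ with $T$ large. All losses are positive, so each loss $\ell$ is the cross-entropy of a model that gives probability $e^{-\ell}$ to the observed label.

### 4.1 The Rate and the Meaning of the Gradients

**Setting.** Fix a smooth function $h$ supported in $[-2,2]$, with $|h|<2$ and $h(s)=s$ on $[-1,1]$. For scalar $w$ and $\Theta$, take

$$
\ell_1(w)=2+h(w),\qquad \ell_2(w)=\mathcal L^{meta}(w)=7-h(w).
$$

Both samples use the weighting function

$$
V(u;\Theta)=\tfrac12+\tfrac18h(u-2-\Theta)-\tfrac18h(7-u-\Theta).
$$

Conditions (A1)–(A5) hold, and the losses are bounded.

**Results.** For $|w|,|\Theta|\le\frac12$, the two weights are $\frac12\pm\frac18(w-\Theta)$. They sum to one, and $g=(w-\Theta)/4$. Hence

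$$
\hat w^{(t+1)}(\Theta)=\big(1-\tfrac\alpha4\big)w^{(t)}+\tfrac\alpha4\Theta,
\qquad
\nabla_\Theta\mathcal L^{meta}(\hat w^{(t+1)}(\Theta))=-\tfrac\alpha4 .
$$

By induction, $0\le w^{(t)}\le\Theta^{(t)}=t/(4T)\le\frac14$ for all $t\le T$. This has three consequences.

1) The squared meta-gradient equals $1/(16T)$ at every iteration. The rate in (5) is therefore sharp.

2) The derivative of $\mathcal L^{meta}$ in $w$ equals $-1$ throughout. The main theorem must concern the derivative in $\Theta$, as it does in the appendix of [1].

3) Near the iterates, $\mathcal L^{tr}=\frac92+\frac18(w-\Theta)(2w-5)$. Its total derivative in $w$ at each iterate is $\frac18(4w-2\Theta-5)\le-\frac12$. The companion theorem is therefore false if the weights are differentiated too.

### 4.2 The Loss Bound in the Companion Theorem

**Setting.** Fix an integer $A\ge2$. Choose a smooth $v:\mathbb R\to[0,\eta]$ that vanishes for $\Theta\le1/(4A^2)$ and equals $\eta$ for $\Theta\ge1/(2A^2)$. Take $\eta\in(0,1]$ small enough that $|v'|,|v''|\le1$.

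Choose smooth functions $p,q$ with compactly supported derivatives such that:

- $10\le p\le15$ and $-A\le p'\le0$ everywhere, with $p'=-A$ on $[0,3/A]$;
- $q\ge q(0)=16$ everywhere, with $q'=-A/\eta$ on $[1/A,2A]$.

The second requirement is met by letting $q$ climb high enough on $(0,1/A)$.

Extend the first example by a new classifier coordinate $x$ and two training losses,

$$
\ell_3=p(T^{-1/4}x),\qquad \ell_4=q(T^{-1/4}x).
$$

Keep $V$ unchanged for $u\le9$. Set $V=1$ for $10\le u\le15$ and $V=v(\Theta)$ for $u\ge16$, and interpolate with fixed smooth cutoffs in $u$. If $T$ is a sufficiently large multiple of $A^2$, then (A1)–(A5) hold with constants independent of $A$. All initial losses are at most $16$.

**Results.** The meta loss does not involve $x$, so still $\Theta^{(t)}=t/(4T)$. Put $y_t=T^{-1/4}x^{(t)}$ and $s(y,\Theta)=-p'(y)-v(\Theta)q'(y)$. Then

$$
y_{t+1}=y_t+\frac{s(y_t,\Theta^{(t+1)})}{T},
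\qquad
\|g_t\|^2\ge\frac{s(y_t,\Theta^{(t)})^2}{\sqrt T}.
$$

Let $\tau=T/A^2$. For $t\le\tau$ we have $v(\Theta^{(t)})=0$, so $y_t=At/T$ and $s(y_t,\Theta^{(t)})=A$.

On $[1/A,2A]$, both $-p'$ and $-vq'$ lie in $[0,A]$. By induction, $1/A\le y_t\le2At/T$ for $\tau\le t\le T$. If $\tau\le t\le2\tau$, then $y_t\le1/A+2A\tau/T=3/A$, so $-p'=A$. If $t\ge2\tau$, then $-vq'=A$.

Therefore $\|g_t\|^2\ge A^2/\sqrt T$ for every $t\le T$. Since $A$ is arbitrary, no bound $C/\sqrt T$ holds with $C$ depending only on the sample sizes, the initial losses and the constants in (A1)–(A5).

## 5 Conclusion and Discussion

The main convergence theorem of CMW-Net follows, with a better rate, from the size of the look-ahead step. The same estimate shows that $\Theta$ moves by $\mathcal O(1/T)$ per iteration. This is slow enough for the usual SGD argument to prove the companion theorem.

The proof also shows the limits of the guarantee. The meta-gradient bound holds at every $\Theta$, trained or not, so it does not certify that good weights have been learned. A more informative quantity is the meta-gradient divided by $\alpha_t$. In Sec. 4.1 its norm stays equal to $1/4$, so any guarantee for it would need different hypotheses or learning rates.

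## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 1

Let $\varphi$ be any average of meta losses, so that $\|\nabla\varphi\|\le\rho$. The chain rule applied to (1) gives

$$
\nabla_\Theta\,\varphi\big(\hat w^{(t+1)}(\Theta)\big)
=-\alpha_t\sum_{i\in B_t}\Big\langle\nabla\varphi\big(\hat w^{(t+1)}(\Theta)\big),\,\nabla\ell_i(w^{(t)})\Big\rangle\,\nabla_\Theta V_i\big(\ell_i(w^{(t)});\Theta\big).
$$

Each of the $n$ summands has norm at most $\rho\cdot\rho\cdot\delta$, so the left side has norm at most $\kappa\alpha_t$.

Taking $\varphi=\mathcal L^{meta}$ gives the first inequality in (4), and squaring it gives (5). Taking $\varphi=\mathcal L^{meta}_{S_t}$ in (2) gives the second inequality in (4). ∎

### A.2 Proof of Theorem 2

Define

$$
F(w,\Theta)=\sum_{i=1}^N\int_0^{\ell_i(w)}V_i(u;\Theta)\,du,
\qquad F_t=F(w^{(t)},\Theta^{(t)}).
$$

Then $0\le F(w,\Theta)\le\sum_i\ell_i(w)$ and $\nabla_wF=g$.

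*Moving $w$.* As a function of $w$, the weight $V_i(\ell_i(w);\Theta)$ is bounded by $1$ and is $\delta\rho$-Lipschitz. The gradient $\nabla\ell_i$ is bounded by $\rho$ and is $L$-Lipschitz. Hence $g(\cdot,\Theta)$ is $N(L+\delta\rho^2)$-Lipschitz. The step (3) has length at most $n\rho\alpha_t$, and integrating $g$ along it gives

$$
F(w^{(t+1)},\Theta^{(t)})\le F_t-\alpha_t\big\langle g_t,\,g_{B_t}(w^{(t)},\Theta^{(t+1)})\big\rangle+N\lambda\alpha_t^2. \tag{7}
$$

*Averaging over the mini-batch.* The parameter $\Theta^{(t+1)}$ depends on $B_t$, so we first replace it by $\Theta^{(t)}$. By (A1), (A2) and (4),

$$
\big\|g_{B_t}(w^{(t)},\Theta^{(t+1)})-g_{B_t}(w^{(t)},\Theta^{(t)})\big\|\le n\rho\delta\cdot\kappa\alpha_t\beta_t .
$$

Given the past, $g_{B_t}(w^{(t)},\Theta^{(t)})$ has mean $\frac nNg_t$. Since $\|g_t\|\le N\rho$, it follows that

$$
\mathbb E\big\langle g_t,\,g_{B_t}(w^{(t)},\Theta^{(t+1)})\big\rangle\ge\frac nN\,\mathbb E\|g_t\|^2-N\kappa^2\alpha_t\beta_t. \tag{8}
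$$

*Moving $\Theta$.* By (A2) and (4), each integrand of $F$ changes by at most $\delta\kappa\alpha_t\beta_t$. Thus

$$
F_{t+1}\le F(w^{(t+1)},\Theta^{(t)})+\delta\kappa\alpha_t\beta_t\sum_{i=1}^N\ell_i(w^{(t+1)}). \tag{9}
$$

Taking expectations in (7) and (9), and using (8) and the loss bound, we obtain

$$
\frac nN\,\alpha_t\,\mathbb E\|g_t\|^2\le\mathbb EF_t-\mathbb EF_{t+1}+N\big(\lambda\alpha_t^2+\kappa^2\alpha_t^2\beta_t+\delta\kappa H\alpha_t\beta_t\big).
$$

Summing over $t<T$ proves (6), because $\mathbb EF_0\le NH$ and $F_T\ge0$.

Under (A5), the left side of (6) is at least $c_1\sqrt T\,\min_{t<T}\mathbb E\|g_t\|^2$, and the right side is at most $c_1C$. ∎
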